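# The Price of Test Supermartingales in Sequential Evaluation of Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many queries are lost when a confidence sequence (CS) for the accuracy of a large language model must be built from one conditional e-value per query, as in the test-supermartingale framework of Hsu and Shekhar. Each query returns a fresh Bernoulli answer, and level-$\alpha$ coverage is required for every vector of correctness probabilities. The cost is the expected number of queries needed to reach a width $\epsilon$ fixed in advance.

We construct a benchmark of paired questions, with a known prior on the model, on which every such CS has average cost $\Omega(\epsilon^{-2}\log(1/\alpha))$, whatever its predictor and querying rule. A different valid CS has cost $O(\epsilon^{-3/2}\log(1/\alpha))$ with uniform querying and $O(\epsilon^{-1}\log(1/\alpha))$ with active querying.

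We then prove that these gaps are the largest possible. Take any valid procedure whose querying probabilities are at most $B$ times uniform. It can be replaced by a testing-by-betting CS with uniform querying whose cost, on every instance, is larger by a factor $O(\min\{\sqrt{B/\epsilon},1/\epsilon\})$. The replacement need not be computationally efficient. The paired benchmark attains this factor for every $B$, up to a universal constant.

## 1 Introduction

The accuracy of a new large language model (LLM) on a benchmark can be estimated from a small share of the questions. The records of earlier models help an evaluator predict the new model's answers and choose which questions to ask [2]. A confidence sequence (CS) lets the evaluator stop as soon as the estimate is precise enough.

Hsu and Shekhar [1] design the CS and the querying rule together. For each candidate accuracy they multiply one conditional e-value per query, and they discard the candidate when the product is large. They study e-values based on reverse information projection (RIPr) and on testing by betting, with several querying rules. Their experiments find betting with uniform querying to be competitive, and they propose better querying rules and better predictors as future work.

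Both proposals keep the test-supermartingale construction. This construction guarantees coverage, but coverage does not require it. How much can be gained by leaving it? We determine the largest possible gain up to a universal constant.

**Problem description.** There are $N$ questions, and the model is described by $p\in[0,1]^N$. Each query to question $i$ returns a fresh $\mathrm{Ber}(p_i)$ answer, as in [1, Section 3]. The target is $\theta(p)=\frac1N\sum_ip_i$.

A procedure is *valid* if it has level-$\alpha$ time-uniform coverage for every $p$. Historical data may therefore affect its speed but not its coverage. Its cost is $\mathbb E_p\tau$, where $\tau$ is the first time the width is at most $\epsilon$.

Throughout, $\epsilon\in(0,1/16]$, $\alpha\in(0,1/20]$ and $L:=\log(1/\alpha)$. Procedures may depend on $\epsilon$ and $\alpha$. The symbols $O,\Omega,\Theta$ hide only universal constants.

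**Contributions.** First, we give a separation. On a benchmark of $\lceil L/\epsilon^2\rceil$ question pairs, every test-supermartingale-based CS has cost $\Omega(L/\epsilon^2)$ on average over a known prior (Theorem 4.1). This is the order obtained by ignoring historical data. A CS that bets on matched pairs has cost $O(L/\epsilon^{3/2})$ with uniform querying and $O(L/\epsilon)$ with active querying (Theorem 4.2).

Second, we prove a converse, which is our main technical result. Any valid procedure with querying probabilities at most $B/N$ can be simulated by a betting CS with uniform querying, at a cost factor $O(\min\{\sqrt{B/\epsilon},1/\epsilon\})$ for all $p$ simultaneously (Theorem 5.1). The separation matches this factor for every $B$, with no logarithmic gap (Corollary 5.2). The proof shows that fast certification of the accuracy implies that individual answers can be predicted.

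Finally, we refine the converse for uniform querying. No valid procedure has cost below order $L/\epsilon$. If a uniform procedure is within a factor $\kappa$ of this floor, then a betting CS is within a factor $O(\kappa^2\log^2(1/\epsilon))$ of it (Theorem 5.3). The exponent of $\kappa$ is optimal.

**Paper organization.** Section 2 reviews related work, and Section 3 defines the two classes of procedures. Sections 4 and 5 present the separation and the simulation. Section 6 concludes. Appendix A contains technical lemmas, and Appendix B proves the main results.

## 2 Related work

Three lines of work bear on our results.

**Prediction-assisted evaluation.** Wu, Nair and Candès [2] combine a Bayesian factor model with a one-step unbiased estimator, and [5] extends the method to sampling without replacement. The anytime-valid methods in [1, 3] invert test supermartingales, following [4]. The strength of uniform sampling is also noted in [6]. Change-of-measure lower bounds for related certification problems, including a term of order $1/\epsilon$, appear in [7]. The closest optimality statement to ours is the oracle optimality of RIPr in [1], which compares conditional e-values with one another. We compare that whole class with all valid procedures.

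**Limits of test supermartingales.** Ramdas, Ruf, Larsson and Koolen [8] show that a test supermartingale remains one under the fork-convex hull of the null, in which the null law may be switched according to the past. They deduce that test supermartingales cannot test exchangeability. Saha and Ramdas [9] recover power by betting on two observations at a time, and block-based e-processes have been used for LLM leaderboards [10].

Our lower bound is a quantitative use of the principle in [8]. Our faster CS combines block betting with antithetic pairs [11] and with birthday collisions, as in sample-based property testing [12]. To our knowledge, neither the separation nor a converse was known for benchmark accuracy.

**Adaptive and oblivious perturbations.** A general CS must account for perturbations of $p$ that are fixed before querying. A test supermartingale must also account for perturbations that react to the history. Robust statistics has a similar distinction, with separations [14] and a general simulation that turns $n$ samples into $O(n^4)$ when the other parameters are fixed [13]. An overhead of that size would say nothing here, since the relevant costs lie between $L/\epsilon$ and $L/\epsilon^2$.

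Our converse uses the pinning argument of Montanari [15] and Raghavendra and Tan [16], which conditions on a random number of samples to weaken dependence. Its conclusion is similar in spirit to reductions from learning to refutation [17, 18].

## 3 General and test-supermartingale-based CSs

**Setting.** A procedure has an independent random seed $\omega$. At round $t$ it draws $I_t\sim q_t$ and observes $Z_t\sim\mathrm{Ber}(p_{I_t})$. Let $\mathcal F_t=\sigma(\omega,I_1,Z_1,\dots,I_t,Z_t)$. The distribution $q_t$ is $\mathcal F_{t-1}$-measurable, and the set $C_t\subseteq[0,1]$ is $\mathcal F_t$-measurable. Validity means
$$\mathbb P_p(\exists t\ge1:\theta(p)\notin C_t)\le\alpha\qquad\text{for all }p\in[0,1]^N.$$
We put $|C_t|=\sup C_t-\inf C_t$, with $|\emptyset|=0$, and $\tau=\inf\{t\ge1:|C_t|\le\epsilon\}$.

For $B\in[1,\infty]$, a procedure is *$B$-flat* if always $q_t(i)\le B/N$. Thus $B=1$ is uniform querying and $B=\infty$ is no restriction. This measures spikiness by the largest querying probability, whereas [1] uses the smallest.

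**Test supermartingales.** Let $\mathcal P_m=\{p:\theta(p)=m\}$. A *test-supermartingale procedure* chooses, from each history and for each $m$, a nonnegative function $E_t(m)$ of $(I_t,Z_t)$. Its expectation under $I_t\sim q_t$ and $Z_t\sim\mathrm{Ber}(p_{I_t})$ must be at most one for every $p\in\mathcal P_m$. The procedure reports
$$C_t=\{m:W_t(m)<1/\alpha\},\qquad W_t(m)=\prod_{s\le t}E_s(m).$$
It is valid by Ville's inequality. This class contains the RIPr-based and betting-based CSs of [1], with any predictor and any querying rule.

A *uniform betting procedure* is the special case with uniform $q_t$ and
$$E_t(m)=1+\lambda_t(m)(\Phi_t-m),\qquad \Phi_t=\theta(f_t)+Z_t-f_t(I_t).$$
Here the prediction $f_t\in[0,1]^N$ and the bet $\lambda_t(m)\in[-\frac12,\frac12]$ are predictable. This is the construction of [1, Section 4.2] under uniform querying.

Both of our upper bounds use one mixture of fixed bets. For $v\ge\epsilon$ and observations $Y_1,\dots,Y_\ell\in[-1,2]$, let
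$$W^{(v)}_\ell(m)=\frac14\sum_{\sigma=\pm1}\left[\prod_{s\le\ell}\Big(1+\frac{\sigma\epsilon}{10v}(Y_s-m)\Big)+\prod_{s\le\ell}\Big(1+\frac{\sigma\epsilon}{10}(Y_s-m)\Big)\right].\tag{1}$$

## 4 A separation on paired questions

Let $N=2k$, and index the questions by $(j,1)$ and $(j,2)$ for $j\in[k]$. Consider
$$\mathcal A_k=\{p:\ p_{j,1}+p_{j,2}=1\ \text{ and }\ \min(p_{j,1},p_{j,2})\le\epsilon\ \text{ for all }j\}.$$
For example, a pair may present one two-choice question with its options in both orders. A model that gives the same letter both times answers exactly one version correctly.

For $\beta\in(0,\frac12]$ and $\gamma\in(0,\epsilon]$, define a prior $\pi_{\beta,\gamma}$ on $\mathcal A_k$ as follows. Independently for each $j$, the pair $(p_{j,1},p_{j,2})$ equals $(1-\gamma,\gamma)$ with probability $\beta$, in which case we call it *flipped*. Otherwise it equals $(\gamma,1-\gamma)$.

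This is a prior for a logistic factor model $p_i=1/(1+e^{-\langle u,v_i\rangle})$. Take $v_{j,1}=-v_{j,2}$ to be the $j$th unit vector of $\mathbb R^k$, and $u_j=\pm\log\frac{1-\gamma}{\gamma}$.

### 4.1 Test-supermartingale-based approach

The following theorem is proved in Appendix B.1.

**Theorem 4.1 (Lower bound for test supermartingales).** *If $p\sim\pi_{\beta,\gamma}$, then every test-supermartingale procedure satisfies*
$$\mathbb P\Big(\tau>\min\Big\{\frac k2,\frac{\beta L}{1280\,\epsilon^2}\Big\}\Big)\ge\frac12 .$$

The procedure may know the prior, use the exact posterior, and plan its queries over the whole horizon. The obstacle is that its e-values remain valid if $p$ is changed after each query while its mean is held fixed. Such a changing null can keep a bias of size $\epsilon$ on the pairs not yet touched.

The theorem is consistent with the oracle optimality of RIPr, since the oracle knows the realized $p$.

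### 4.2 Pairing-based approach

Suppose $k\ge L/\epsilon$, and put
$$b=\Big\lceil \frac L\epsilon+\sqrt{\frac{kL}{\epsilon B}}\Big\rceil\le N.$$
The procedure repeats the following block of $2b$ queries.

1. Make $b$ uniform queries. Let $U$ be the set of partners of the queried questions.
2. Make $b$ independent queries from $(1-w)\,\mathrm{Unif}[N]+w\,\mathrm{Unif}(U)$, where $w=\min\{1,(B-1)|U|/N\}$.
3. For each pair whose two questions were both queried in this block, record the average $Y$ of their first answers in the block.

At the end of each block, report $\{m\in[0,1]:W_\ell^{(\epsilon)}(m)<1/\alpha\}$, computed from all $\ell$ averages recorded so far. The set starts at $[0,1]$ and is unchanged within blocks. The next theorem is proved in Appendix B.2.

**Theorem 4.2 (Cost of the pairing-based CS).** *For $k\ge L/\epsilon$ and $B\in[1,\infty]$, this procedure is $B$-flat and valid for all $p\in[0,1]^N$. For every $p\in\mathcal A_k$,*
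$$\mathbb E_p\tau=O\Big(\frac L\epsilon+\sqrt{\frac{kL}{\epsilon B}}\Big).$$

Although $\theta(p)=1/2$ on $\mathcal A_k$, the procedure does not assume that $p\in\mathcal A_k$. It has to certify this value from the answers.

**Remark 4.3 (Factor models of lower rank).** With unrestricted querying, rank $O(\kappa^2L)$ already gives a gap of order $\kappa$. Let $k=\kappa L/\epsilon$ be an integer with $1\le\kappa\le1/(2\epsilon)$. Put $\beta=\kappa\epsilon$, $\gamma=1/(8k)$ and $D=\lfloor8\beta k\rfloor$. Use the embeddings $v_{j,2}=-v_{j,1}=(1,j,\dots,j^{2D})$, of dimension at most $16\kappa^2L+1$.

By Markov's inequality, the set $F$ of flipped pairs has size at most $D$ with probability at least $7/8$. The polynomial $\prod_{a\in F}((x-a)^2-\frac14)$ is negative on $F$ and positive at the other integers. When $|F|\le D$, a large multiple of its coefficient vector therefore gives a member of $\mathcal A_k$ that lies in the factor model and is within $\gamma$ of $p$ in each coordinate.

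This replacement changes the law of the first $k$ observations by at most $1/8$ in total variation. By Theorem 4.1, each test-supermartingale procedure has $\mathbb P(\tau>k/1280)\ge1/4$ at one of these members. Its cost there is $\Omega(\kappa L/\epsilon)$, while pairing costs $O(L/\epsilon)$.

## 5 Simulation by testing by betting

### 5.1 The price of test supermartingales

The pairing-based CS exploits one simple dependence between questions. A general procedure could exploit any dependence and could search for it adaptively. The next theorem, proved in Appendix B.4, shows that this never gives a gap of larger order.

**Theorem 5.1 (Simulation).** *For every $N$ and every valid $B$-flat procedure with stopping time $\tau$, there is a uniform betting procedure with stopping time $\tau'$ such that*
$$\mathbb E_p\tau'=O\Big(\min\Big\{\sqrt{\frac B\epsilon},\frac1\epsilon\Big\}\,\mathbb E_p\tau\Big)\qquad\text{for all }p\in[0,1]^N.$$

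Since one procedure works for all $p$, the same comparison holds on average over any prior and in the worst case over any model class.

Let $\mathrm{Price}(\epsilon,\alpha,B)$ be the infimum of the factors $\Lambda$ with the following property. For every $N$ and every valid $B$-flat procedure, some test-supermartingale procedure, with unrestricted querying, has $\mathbb E_p\tau'\le\Lambda\,\mathbb E_p\tau$ for all $p$.

**Corollary 5.2.** *For all $\epsilon\le1/16$, $\alpha\le1/20$ and $B\in[1,\infty]$,*
$$\mathrm{Price}(\epsilon,\alpha,B)=\Theta\big(\min\{\sqrt{B/\epsilon},\,1/\epsilon\}\big).$$

*Proof.* The upper bound is Theorem 5.1. For the lower bound, take $k=\lceil L/\epsilon^2\rceil$ and the prior $\pi_{1/2,\epsilon}$. By Theorem 4.1, each test-supermartingale procedure costs $\Omega(L/\epsilon^2)$ at some $p\in\mathcal A_k$. By Theorem 4.2, pairing costs $O(L/\epsilon+L/\sqrt{B\epsilon^3})$ there. ∎

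Theorems 4.1 and 5.1 together also show that pairing is order-optimal on this benchmark. The optimal average costs under $\pi_{1/2,\epsilon}$ are as follows.

| CS construction | Querying rule | Optimal average cost |
|---|---|---|
| Test supermartingale | uniform or unrestricted | $\Theta(L/\epsilon^2)$ |
| Any valid CS | uniform | $\Theta(L/\epsilon^{3/2})$ |
| Any valid CS | $B$-flat, $B\le1/\epsilon$ | $\Theta(L/\sqrt{B\epsilon^3})$ |
| Any valid CS | unrestricted | $\Theta(L/\epsilon)$ |

Under uniform querying, the loss is smaller when the original procedure is very fast. The following result is also proved in Appendix B.4.

**Theorem 5.3 (Refinement for uniform querying).** *For every valid procedure with uniform querying, there is a uniform betting procedure such that*
$$\mathbb E_p\tau'=O\Big(\frac\epsilon L(\mathbb E_p\tau)^2\log^2\frac1\epsilon\Big)\qquad\text{for all }p\in[0,1]^N.$$

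This is tight up to the logarithmic factor. For $1\le\kappa\le\epsilon^{-1/2}$, take $k=\lceil\kappa^2L/\epsilon\rceil$. Uniform pairing then costs $O(\kappa L/\epsilon)$, while test supermartingales have average cost $\Omega(\kappa^2L/\epsilon)$ under $\pi_{1/2,\epsilon}$.

### 5.2 From certification to prediction

A *uniform observation* is a pair $(I,Z)$ with $I$ uniform on $[N]$ and $Z\sim\mathrm{Ber}(p_I)$. For $f\in\{0,1\}^N$, let $\mathrm{err}_p(f)=\mathbb P(Z\ne f(I))$. A *learner* is a randomized map from uniform observations to such an $f$.

Fix a valid $B$-flat procedure with $B<\infty$, and define
$$\mathcal H_n=\{p:\mathbb P_p(\tau\le n)\ge\tfrac12\},\qquad \Psi_n=12\epsilon+\frac{240\epsilon}L\Big(\log\frac2\epsilon+9\epsilon Bn\Big).$$
Both simulations rest on the following proposition, proved in Appendix B.3.

**Proposition 5.4 (Certification implies prediction).** *Let $n,T\ge1$ be integers.*

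*(a) Some learner with $T$ observations has, for all $p\in\mathcal H_n$,*
$$\mathbb E\,\mathrm{err}_p(f)\le\Psi_n+\frac{960\,\epsilon Bn^2}{LT}.$$

*(b) Suppose that $B=1$ and*
$$T\ge T(n):=\Big\lceil\frac{4800\,\epsilon n^2\log(1/\epsilon)}L\Big\rceil\,\big\lceil\log_2(1/\epsilon)\big\rceil.$$
*Then some learner with $T$ observations has $\mathbb E\,\mathrm{err}_p(f)\le3\Psi_n$ for all $p\in\mathcal H_n$.*

The idea is as follows. Suppose that a constant share of the answers is still unpredictable after $T$ observations. We shift the accuracy by order $\epsilon$ by overwriting about $\epsilon n$ of the $n$ answers. Pinning suggests that the remaining data reveal about $Bn/T$ nats about each overwritten answer. Detecting the shift then requires $\epsilon Bn^2/T\gtrsim L$.

The difficulty is that overwritten answers also change the posterior, and an adaptive rule may steer toward questions where the change is large. Lemma A.5 bounds this effect by the growth of the same divergence under auxiliary observations. Using a geometric number of such observations lets us absorb the effect at a cost of a factor two.

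**Remark 5.5.** The learner comes from a minimax argument, and we make no claim about its running time. The theorems do not say that a fitted factor model attains these bounds. We have not optimized the constants.

## 6 Conclusion

For a fixed target width and Bernoulli answers, restricting to test supermartingales costs a worst-case factor $\Theta(\min\{\sqrt{B/\epsilon},1/\epsilon\})$ relative to valid $B$-flat procedures. On the paired benchmark, no change of predictor or querying rule recovers this factor, but betting on blocks does.

The separation uses a constructed benchmark, and we do not know how large the gap is on existing ones. Other open questions are to remove the logarithmic gap in Theorem 5.3, to make the simulation efficient, and to extend it to fixed answers sampled without replacement.

## Appendix A. Technical lemmas

We write $\mathrm{kl}$ and $h$ for binary divergence and binary entropy, and $\mathsf H$ and $\mathsf I$ for entropy and mutual information.

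Let $V,V''$ be $[0,1]$-valued random variables, with $V''$ measurable with respect to $\mathcal G$, and let $V'=\mathbb E[V\mid\mathcal G]$. Expanding the logarithms gives
$$\mathbb E\,\mathrm{kl}(V,V'')=\mathbb E[h(V')-h(V)]+\mathbb E\,\mathrm{kl}(V',V'').\tag{2}$$

### A.1 Elementary bounds

**Lemma A.1.** *If $P(A)\ge1/4$ and $P'(A)\le\alpha$, then $\mathrm{KL}(P\|P')>L/20$.*

*Proof.* By data processing, the divergence is at least $\mathrm{kl}(1/4,\alpha)\ge L/4-h(1/4)$. This exceeds $L/20$, because $h(1/4)<0.57$ and $L>2.99$. ∎

**Lemma A.2 (Floor on the cost).** *If a valid procedure has $\mathbb P_p(\tau\le n)\ge1/2$, then $n>L/(6\epsilon)$.*

*Proof.* For $y\in\{0,1\}$, let $p^y_i=(1-2\epsilon)p_i+2\epsilon y$. On $\mathcal F_n$ we have $\mathbb P_{p^y}\ge(1-2\epsilon)^n\mathbb P_p$. The two accuracies differ by $2\epsilon$, so on $\{\tau\le n\}$ one of them is missed by time $n$. Validity gives
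$$\tfrac12\le2\alpha(1-2\epsilon)^{-n}\le2\alpha e^{3\epsilon n}.$$
Hence $3\epsilon n\ge L-\log4>L/2$. ∎

**Lemma A.3 (Fixed bets).** *Let $v\ge\epsilon$ and $u\in\{v,1\}$. Let $Y_1,\dots,Y_\ell\in[-1,2]$ be independent, with common mean $\theta\in[0,1]$ and variances at most $u$. Then $\{m\in[0,1]:W_\ell^{(v)}(m)<1/\alpha\}$ has width greater than $\epsilon$ with probability at most*
$$\frac8\alpha\exp\Big(-\frac{\ell\epsilon^2}{40u}\Big).$$
*In particular, the expected number of observations needed to reach width $\epsilon$ is $O(uL/\epsilon^2)$.*

*Proof.* Put $\lambda=\epsilon/(10u)$ and $x_s=\lambda(Y_s-\theta+\epsilon/2)$, so that $|x_s|\le1/2$. On this range $(1+x)^{-1}\le1-x+2x^2$. Therefore
$$\mathbb E(1+x_s)^{-1}\le1-\frac{\lambda\epsilon}2+2\lambda^2\Big(u+\frac{\epsilon^2}4\Big)\le1-\frac{\epsilon^2}{40u}.$$
By Markov's inequality, $\prod_s(1+x_s)<4/\alpha$ has probability at most $(4/\alpha)e^{-\ell\epsilon^2/(40u)}$. Outside this event, monotonicity in $m$ shows that every $m\le\theta-\epsilon/2$ is excluded. The bet $-\lambda$ handles $m\ge\theta+\epsilon/2$ in the same way. The last claim follows by summing the tail bound, truncated at one, over $\ell$. ∎

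**Lemma A.4 (One marked answer).** *Let $0<\eta\le1/4$ and $x,x',w\in[0,1]$. Put $a=\min(w,1-w)$, $\delta=\eta a$ and $\zeta=\delta/w$, with $\zeta=0$ if $w=0$. The probability vectors*
$$\mu=(\zeta x,\ (1-\zeta)x,\ 1-x),\qquad \mu'=(\delta,\ (1-\delta)x',\ (1-\delta)(1-x'))$$
*satisfy*
$$\mathrm{KL}(\mu\|\mu')\le2\,\mathrm{kl}(x,x')+2\eta\,\mathrm{kl}(x,w)+6\eta^2a.$$

*Proof.* Let $\phi(s,t)=s\log(s/t)-s+t\ge0$. This function is homogeneous of degree one, and the divergence between probability vectors is the sum of $\phi$ over coordinates. Maximizing over $z\in\mathbb R$ shows that
$$zs-(e^z-1)t\le\phi(s,t).\tag{3}$$
For $|c-1|\le1/2$, apply (3) with $e^z=2-c$ to get
$$\begin{aligned}\phi(s,ct)&=\phi(s,t)-s\log c+(c-1)t\\&\le2\phi(s,t)-s\log\big(1-(c-1)^2\big)\\&\le2\phi(s,t)+2s(c-1)^2.\end{aligned}\tag{4}$$

The three coordinates contribute as follows.

- The first contributes $\zeta\phi(x,w)\le\eta\,\mathrm{kl}(x,w)$.
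- For the second, use (4) with $c=(1-\delta)/(1-\zeta)$, for which $0\le c-1\le\zeta/(1-\zeta)\le1/3$. It contributes at most $2\phi(x,x')+\frac83\zeta^2x$.
- For the third, use (4) with $c=1-\delta$. It contributes at most $2\phi(1-x,1-x')+2\delta^2$.

Taking $z=1$ in (3) gives $x\le\mathrm{kl}(x,w)+(e-1)w$. Since $\zeta\le\eta$ and $\zeta^2w\le\eta^2a$, it follows that $\frac83\zeta^2x\le\eta\,\mathrm{kl}(x,w)+5\eta^2a$. Finally, $2\delta^2\le\eta^2a$. Adding the bounds proves the lemma. ∎

### A.2 The Bayes error of a certifiable prior

Fix a valid $B$-flat procedure with $B<\infty$, an integer $n\ge1$, and a finitely supported prior $\pi$ on $\mathcal H_n$. Define
$$r=\mathbb E_\pi p,\qquad a_i=\min(r_i,1-r_i),\qquad R(\pi)=\frac1N\sum_ia_i=\min_f\mathbb E_\pi\mathrm{err}_p(f).$$

Consider the following experiment. Draw $p\sim\pi$ and run the procedure for $n$ rounds. Given $p$, independently draw auxiliary uniform observations $X_1,X_2,\dots$, which the procedure does not see. Put
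$$r^{t,s}=\mathbb E[p\mid\mathcal F_t,X_{1:s}].$$
The index $I_{t+1}$ is independent of $(p,X)$ given $\mathcal F_t$. Hence $r^{t,s}_{I_{t+1}}$ is the conditional probability of $Z_{t+1}=1$ given $(\mathcal F_t,X_{1:s},I_{t+1})$.

Let $S$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $4Bn$, and set
$$J(\pi)=\sum_{t=0}^{n-1}\mathbb E\,\mathrm{kl}\big(r^{t,S}_{I_{t+1}},\,r_{I_{t+1}}\big).$$

**Lemma A.5.** $\displaystyle R(\pi)\le\Psi_n+\frac{240\epsilon}{L}J(\pi)$.

*Proof.* Write $R=R(\pi)$. We may assume $R>12\epsilon$. Put $\eta=3\epsilon/R<1/4$ and $\delta_i=\eta a_i$.

*Step 1: two perturbations.* For $y\in\{0,1\}$, let $p^y_i=(1-\delta_i)p_i+\delta_iy$. Then $\theta(p^1)=\theta(p^0)+3\epsilon$. The variable $\Gamma=\lfloor\theta(p^0)/\epsilon\rfloor$ takes at most $2/\epsilon$ values. Define
$$A_0=\{\exists t\le n:\inf C_t>(\Gamma+1)\epsilon\},\qquad A_1=\{\exists t\le n:\sup C_t<(\Gamma+3)\epsilon\},$$
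with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. If $\tau\le n$, one of these events occurs. Since $\pi$ is supported on $\mathcal H_n$, we can fix $y$ such that $A_y$ has probability at least $1/4$.

*Step 2: marked experiments.* Let $w_i=r_i$ if $y=1$, and $w_i=1-r_i$ if $y=0$. Put $\zeta_i=\delta_i/w_i$, with $\zeta_i=0$ if $w_i=0$. We define two laws that attach a mark $M_t\in\{0,1\}$ to each answer. In both, $(p,\omega,X)$ is drawn as above and the procedure does not see the marks.

- Under $P$, draw $Z_t\sim\mathrm{Ber}(p_{I_t})$. If $Z_t=y$, mark it with probability $\zeta_{I_t}$. Otherwise leave it unmarked.
- Under $P'$, with probability $\delta_{I_t}$ return a marked answer $Z_t=y$. Otherwise return an unmarked $\mathrm{Ber}(p_{I_t})$ answer.

Without the marks, $P$ is the original experiment. Under $P'$, given $p$, the procedure is run on the fixed vector $p^y$. The event $A_y$ implies that $\theta(p^y)$ is missed, so $P'(A_y)\le\alpha$.

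Let $K(t,s)$ be the divergence $\mathrm{KL}(P\|P')$ restricted to
$$\mathcal G_{t,s}=\sigma(\Gamma,\mathcal F_t,M_{1:t},X_{1:s}).$$
It is nondecreasing in both arguments, and $K(0,s)=0$. Given $p$, each round has likelihood ratio at most $\max\{2,\max_{i:w_i>0}1/w_i\}$, and the auxiliary observations have ratio one. Hence $\sup_sK(n,s)<\infty$. Lemma A.1 gives
$$K(n,0)>L/20.\tag{5}$$

*Step 3: two chain rules.* Let $\rho^{t,s}$ and $\tilde\rho^{t,s}$ be the conditional means of $p$ given $\mathcal G_{t,s}$ under $P$ and $P'$, respectively. All expectations below are under $P$. Revealing one more auxiliary observation gives
$$K(t,s+1)-K(t,s)=\mathbb E\,\frac1N\sum_i\mathrm{kl}(\rho_i^{t,s},\tilde\rho_i^{t,s}).\tag{6}$$

Now reveal one more round instead. Its index has conditional law $q_{t+1}$ in both experiments. Given index $i$, the outcomes are a marked $y$, an unmarked $y$, and an unmarked $1-y$. Their conditional laws are $\mu$ and $\mu'$ of Lemma A.4. There $w=w_i$, and $x,x'$ are the probabilities of $y$ under $\mathrm{Ber}(\rho_i^{t,s})$ and $\mathrm{Ber}(\tilde\rho_i^{t,s})$.

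Apply that lemma, use $q_{t+1}(i)\le B/N$ on its first and third terms, and sum over rounds. With (6), this yields
$$K(n,s)\le2B\sum_{t<n}\big[K(t,s+1)-K(t,s)\big]+2\eta\sum_{t<n}\mathbb E\,\mathrm{kl}\big(\rho^{t,s}_{I_{t+1}},r_{I_{t+1}}\big)+6\eta^2BnR.\tag{7}$$

Under $P$, the marks are generated from the queries and answers using independent randomness. Thus $\rho^{t,s}=\mathbb E[p\mid\Gamma,\mathcal F_t,X_{1:s}]$. By (2),
$$\mathbb E\,\mathrm{kl}\big(\rho^{t,s}_{I_{t+1}},r_{I_{t+1}}\big)=\mathsf I(Z_{t+1};\Gamma\mid\mathcal F_t,X_{1:s},I_{t+1})+\mathbb E\,\mathrm{kl}\big(r^{t,s}_{I_{t+1}},r_{I_{t+1}}\big).$$
By the chain rule, the mutual information terms sum over $t$ to at most $\mathsf H(\Gamma)\le\log(2/\epsilon)$.

*Step 4: geometric averaging.* The law of $S$ satisfies $\mathbb P(S=s)=(1+\frac1{4Bn})\mathbb P(S=s+1)$. Since $K\ge0$,
$$\mathbb E[K(t,S+1)-K(t,S)]\le\frac{\mathbb EK(t,S)}{4Bn}\le\frac{\mathbb EK(n,S)}{4Bn}.$$
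Averaging (7) over $s=S$ therefore gives
$$\mathbb EK(n,S)\le\tfrac12\mathbb EK(n,S)+2\eta\Big(J(\pi)+\log\frac2\epsilon\Big)+6\eta^2BnR.$$
The left side is finite and is at least $K(n,0)$. Rearranging, and using (5) and $\eta=3\epsilon/R$, we obtain
$$\frac L{20}<\frac{12\epsilon}R\Big(J(\pi)+\log\frac2\epsilon+9\epsilon Bn\Big).$$
This implies the claim. ∎

**Lemma A.6 (Pinning).** *Let $\pi_u$ be the posterior given $X_{1:u}$, and let $R_u=\mathbb ER(\pi_u)$. Then*
$$\sum_{u\ge0}\mathbb EJ(\pi_u)\le4Bn^2.$$
*If $B=1$, then also $\sum_{u\ge u_0}\mathbb EJ(\pi_u)\le5n^2h(R_{u_0})$ for every $u_0\ge0$.*

*Proof.* Conditioning on $X_{1:u}$ and shifting the auxiliary sequence gives
$$\mathbb EJ(\pi_u)=\sum_{t<n}\mathbb E\,\mathrm{kl}\big(r^{t,u+S}_{I_{t+1}},r^{0,u}_{I_{t+1}}\big).$$
Let $H_t(u)=\mathsf H(Z_{t+1}\mid\mathcal F_t,I_{t+1},X_{1:u})$. This is nonincreasing in $u$ and lies in $[0,\log2]$. By (2), the $t$th summand equals
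$$\mathbb E[H_t(u)-H_t(u+S)]+\mathbb E\,\mathrm{kl}\big(r^{t,u}_{I_{t+1}},r^{0,u}_{I_{t+1}}\big).$$
Summed over $u$, the first term telescopes to at most $\mathbb ES\cdot\log2=4Bn\log2$. By flatness, the second term is at most
$$\frac BN\sum_i\mathbb E\,\mathrm{kl}(r_i^{t,u},r_i^{0,u})=B\,\mathsf I(X_{u+1};\mathcal F_t\mid X_{1:u}).$$
Its sum over $u<T$ is $B\,\mathsf I(X_{1:T};\mathcal F_t)\le Bt\log2$. Indeed, the seed and the indices carry no information about $X$ given the past, and each answer carries at most $\log2$. Summing over $t$ gives at most $4.5Bn^2\log2\le4Bn^2$.

If $B=1$, the procedure's observations are themselves uniform observations. Put $H(u)=\mathbb E\frac1N\sum_ih(r_i^{0,u})$, which is nonincreasing. By (2),
$$\mathbb EJ(\pi_u)=\sum_{t<n}\mathbb E[H(u)-H(u+t+S)].$$
The sum over $u\ge u_0$ telescopes to at most $n(n+\mathbb ES)H(u_0)=5n^2H(u_0)$. Finally, $H(u_0)\le h(R_{u_0})$ by the symmetry and concavity of $h$. ∎

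### A.3 From a learner to a betting CS

Put $c_0=10^4$ and $T_0=\lceil(L+\log(2/\epsilon))/\epsilon\rceil$.

**Lemma A.7.** *Suppose that for each integer $T\ge T_0$ a learner with $T$ observations and output $f^T$ is given. There is a uniform betting procedure with the following property. If $p$ and $T^*\ge T_0$ satisfy*
$$\mathbb E\,\mathrm{err}_p(f^T)\le c_0\epsilon^2T/L\qquad\text{for all }T\ge T^*,$$
*then $\mathbb E_p\tau'=O(T^*)$.*

*Proof.* For $j\ge0$, put $T_j=2^jT_0$ and $v_j=8c_0\epsilon^2T_j/L\ge\epsilon$. The procedure has two stages.

In the first stage all bets are zero. Epoch $j$ trains a prediction on $T_j$ fresh uniform queries and tests it on $T_j$ more. It accepts the prediction if the fraction of mistakes is at most $v_j/2$. Let $\hat\jmath$ be the first accepting epoch and $f$ its prediction.

In the second stage, use the wealth (1) with $v=v_{\hat\jmath}$ on the fresh observations $\Phi_t=\theta(f)+Z_t-f(I_t)$. The ratio of consecutive wealths is $1+\lambda_t(m)(\Phi_t-m)$, where $\lambda_t(m)$ is the wealth-weighted average of the four fixed bets. This bet is predictable and has absolute value at most $1/10$. We have thus defined a uniform betting procedure.

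By Markov's inequality, each epoch with $T_j\ge T^*$ accepts with probability at least $3/4$, independently of earlier epochs. Hence
$$\mathbb ET_{\hat\jmath}\le2T^*\sum_{i\ge0}2^i4^{-i}=4T^*.$$
The first stage uses at most $4T_{\hat\jmath}$ queries.

By the Chernoff bound, epoch $j$ accepts a prediction of error greater than $v_j$ with probability at most
$$e^{-T_jv_j/8}\le e^{-\epsilon^2T_j^2/L}\le(\epsilon/2)^{4^{j+1}}.$$
Here we used $(\epsilon T_0)^2\ge4L\log(2/\epsilon)$. These probabilities sum to at most $\epsilon$.

Given the first stage, the $\Phi_t$ are independent, with mean $\theta(p)$ and variance at most $\mathrm{err}_p(f)\le1$. By Lemma A.3, the second stage has expected length $O(v_{\hat\jmath}L/\epsilon^2)=O(T_{\hat\jmath})$ if $\mathrm{err}_p(f)\le v_{\hat\jmath}$. In every case its expected length is $O(L/\epsilon^2)$. The total cost is $O(T^*+\epsilon\cdot L/\epsilon^2)=O(T^*)$. ∎

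## Appendix B. Proof of main theorems

### B.1 Proof of Theorem 4.1

Let $n$ be the integer part of the minimum in the statement. Let $Q$ be the law of the seed and the first $n$ rounds when $p\sim\pi_{\beta,\gamma}$. Under $Q$, the answer at round $t$ has conditional law $\mathrm{Ber}(r_t(I_t))$, where $r_t=\mathbb E[p\mid\mathcal F_{t-1}]$. Every pair of coordinates of $r_t$ sums to one, so $\theta(r_t)=1/2$.

Before round $t\le n$, some number $u_t\ge k/2$ of pairs is untouched. The likelihood does not involve these pairs, so their posterior means are $(\nu,1-\nu)$, where
$$\nu=\beta+\gamma(1-2\beta)\in[\beta,\tfrac12].$$
Put $\xi_t=2k\epsilon/u_t\le4\epsilon\le1/4$. Obtain $r_t^+$ from $r_t$ by adding $\xi_t$ to the first coordinate of every untouched pair. Obtain $r_t^-$ by subtracting $\xi_t$ from the second coordinate of every untouched pair. Then $r_t^\pm\in\mathcal P_{1/2\pm\epsilon}$.

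Let $Q^\pm$ be the law under which the procedure receives $Z_t\sim\mathrm{Ber}(r_t^\pm(I_t))$. The e-value inequality holds at each history for every vector in $\mathcal P_{1/2\pm\epsilon}$. Hence $W_t(1/2\pm\epsilon)$ is a nonnegative supermartingale under $Q^\pm$. By Ville's inequality, the event
$$A^\pm=\{\exists t\le n:\tfrac12\pm\epsilon\notin C_t\}$$
has $Q^\pm(A^\pm)\le\alpha$.

The chain rule and the bound $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$ give
$$\mathrm{KL}(Q\|Q^\pm)\le n\,\frac{16\epsilon^2}{\beta/4}\le\frac L{20}.$$
Lemma A.1 implies $Q(A^\pm)<1/4$. Since $\{\tau\le n\}\subseteq A^+\cup A^-$, the theorem follows. ∎

### B.2 Proof of Theorem 4.2

*Flatness.* In the second half of a block, each question has probability at most $1/N+w/|U|\le B/N$.

*Validity.* Fix any $p\in[0,1]^N$, and let $\mu_j=(p_{j,1}+p_{j,2})/2$. Let $\mathcal M\subseteq[k]$ be the set of pairs recorded in a block. The queries do not depend on the answers. Given the queries, the recorded averages $Y_j$ are therefore independent with means $\mu_j$.

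The design is invariant under permutations of the pairs. Given its size, $\mathcal M$ is thus a uniform subset of $[k]$. Maclaurin's inequality states that the average product over $\ell$-element subsets of nonnegative numbers is at most the $\ell$th power of their mean. For $|\lambda|\le1/10$ it gives
$$\mathbb E\Big[\prod_{j\in\mathcal M}\big(1+\lambda(Y_j-\theta(p))\big)\ \Big|\ |\mathcal M|\Big]\le\Big(\frac1k\sum_{j=1}^k\big(1+\lambda(\mu_j-\theta(p))\big)\Big)^{|\mathcal M|}=1.$$
Blocks are independent, so the wealth at $m=\theta(p)$ is a nonnegative supermartingale along the block ends. The reported set changes only at those times. Ville's inequality therefore gives coverage at all times.

*Number of recorded pairs.* Since $b\le N$, we have $\mathbb E|U|\ge N(1-e^{-b/N})\ge b/2$. Also $|U|\le b$, so $\mathbb P(|U|\ge b/4)\ge1/3$. Condition on such a set $U$.

If $w=1$, each member of $U$ has querying probability at least $1/b$. Otherwise it has probability $(B-w)/N\ge B/(2N)$, because $w\le\min\{1,B-1\}$.

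Let $V$ count the members of $U$ queried in the second half. Using $1-e^{-x}\ge\frac12\min\{1,x\}$,
$$\mathbb EV\ge\frac b8\min\Big\{1,\frac{bB}{4k}\Big\}\ge\frac L{32\epsilon}\ge1.$$
The indicators counted by $V$ have nonpositive covariances, since $(1-q_i-q_{i'})^b\le(1-q_i)^b(1-q_{i'})^b$. Hence $\mathbb EV^2\le\mathbb EV+(\mathbb EV)^2\le2(\mathbb EV)^2$. The Paley–Zygmund inequality gives $\mathbb P(V\ge\mathbb EV/2)\ge1/8$.

We have $|\mathcal M|\ge V/2$. Thus each block records at least $L/(128\epsilon)$ pairs with probability at least $1/24$. By the Chernoff bound, $g$ blocks record at least $gL/(6144\epsilon)$ pairs, except with probability $e^{-g/192}$.

*Cost.* If $p\in\mathcal A_k$, every recorded average has mean $1/2$ and variance at most $\epsilon$. Apply Lemma A.3 conditionally on the queries, with $u=v=\epsilon$. For a universal $c>0$,
$$\mathbb P_p(\tau>2bg)\le e^{-g/192}+\min\{1,\,8e^{L(1-cg)}\}.$$
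The sum over $g\ge0$ is $O(1)$, so $\mathbb E_p\tau=O(b)$. ∎

### B.3 Proof of Proposition 5.4

Fix a finitely supported prior $\pi$ on $\mathcal H_n$. The number $R_u$ in Lemma A.6 is its Bayes risk with $u$ uniform observations, and is nonincreasing in $u$. Every posterior $\pi_u$ is again supported on $\mathcal H_n$. Applying Lemma A.5 to these posteriors and averaging gives, for integers $u_0\ge0$ and $G\ge1$,
$$R_{u_0+G}\le\Psi_n+\frac{240\epsilon}{LG}\sum_{u=u_0}^{u_0+G-1}\mathbb EJ(\pi_u).\tag{8}$$

For (a), take $u_0=0$ and $G=T$. Lemma A.6 gives $R_T\le\Psi_n+960\epsilon Bn^2/(LT)$.

For (b), take $G=\lceil4800\epsilon n^2\log(1/\epsilon)/L\rceil$. If $R_{u_0}\ge\epsilon$, then
$$h(R_{u_0})\le R_{u_0}\big(1+\log(1/R_{u_0})\big)\le2R_{u_0}\log(1/\epsilon).$$
Equation (8) and Lemma A.6 then give $R_{u_0+G}\le\Psi_n+R_{u_0}/2$. If $R_{u_0}<\epsilon$, the same inequality holds by monotonicity. Iterating $\lceil\log_2(1/\epsilon)\rceil$ times yields $R_T\le2\Psi_n+\epsilon\le3\Psi_n$.

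It remains to remove the prior. There are finitely many deterministic learners with $T$ observations, and their mixtures form a compact simplex. For each $p\in\mathcal H_n$, the mixtures meeting the claimed bound at $p$ form a closed subset. By von Neumann's minimax theorem and the Bayes bounds above, any finitely many of these subsets intersect. By compactness, all of them intersect. ∎

### B.4 Proof of Theorems 5.1 and 5.3

The procedures constructed below do not depend on $p$. To analyze them, fix $p$ with $\mathbb E_p\tau<\infty$, and put $n_p=\lceil2\mathbb E_p\tau\rceil\le3\mathbb E_p\tau$. By Markov's inequality, $p\in\mathcal H_n$ for all $n\ge n_p$. By Lemma A.2,
$$n_p>L/(6\epsilon).\tag{9}$$
We also use the following consequence of the definition of $T_0$:
$$\Psi_n\le2412\,\epsilon^2T/L\qquad\text{whenever }T\ge T_0\text{ and }Bn\le T.\tag{10}$$

*Proof of Theorem 5.1.* If $B>1/\epsilon$, query uniformly and use (1) with $v=1$ and $Y_t=Z_t$. By Lemma A.3 and (9), the cost is $O(L/\epsilon^2)=O(\mathbb E_p\tau/\epsilon)$.

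Now let $B\le1/\epsilon$, and put $\Lambda=\sqrt{B/\epsilon}\in[B,1/\epsilon]$. For each $T\ge T_0$, take the learner of Proposition 5.4(a) with $n=\lfloor T/\Lambda\rfloor\ge1$. Then $Bn\le T$ and $Bn^2/T\le\epsilon T$.

If $T\ge T^*:=\max\{T_0,\Lambda n_p\}$, then $p\in\mathcal H_n$. By (10),
$$\mathbb E\,\mathrm{err}_p(f^T)\le(2412+960)\frac{\epsilon^2T}L\le c_0\frac{\epsilon^2T}L.$$
Lemma A.7 gives $\mathbb E_p\tau'=O(T^*)$. Finally, $T_0=O(L\epsilon^{-3/2})=O(\Lambda n_p)$ by (9). Hence $\mathbb E_p\tau'=O(\Lambda\,\mathbb E_p\tau)$. ∎

*Proof of Theorem 5.3.* For each $T\ge T_0$, take the learner of Proposition 5.4(b) for the largest $n$ with $T(n)\le T$. If there is no such $n$, take any learner.

Let $T\ge T^*:=\max\{T_0,T(n_p)\}$. Then $n\ge n_p$, so $p\in\mathcal H_n$, and (9) gives $n\le T(n)\le T$. By (10), the expected error is at most $3\Psi_n\le c_0\epsilon^2T/L$. Lemma A.7 and (9) now give
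$$\mathbb E_p\tau'=O(T^*)=O\Big(\frac{\epsilon n_p^2}L\log^2\frac1\epsilon\Big).$$
Since $n_p\le3\mathbb E_p\tau$, this is the claimed bound. ∎
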